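# The Complexity of Two-Stage Budgeted Robust Perfect Matching on Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the complexity of two-stage robust minimum weight perfect matching with discrete budgeted uncertainty on every minor-closed graph class. If the budget is part of the input and costs are encoded in binary, the decision problem is in **P**, **NP**-complete, $\Delta_2^{\mathbf P}$-complete or $\Sigma_2^{\mathbf P}$-complete. Six explicit graph families decide which case applies. In particular, the problem is $\Sigma_2^{\mathbf P}$-complete on series-parallel graphs. This answers the two-stage part of a question of Raschke, Engelhardt and Büsing. It also shows that the polynomial-time solvability they state for these graphs fails unless **P** = **NP**. We further obtain a dichotomy for the adversarial problem. With unary costs, the two-stage problem is $\Sigma_2^{\mathbf P}$-complete if the class contains all planar graphs, and in **NP** otherwise.

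## KEYWORDS

robust optimisation, perfect matching, uncertainty budget, graph minors, polynomial hierarchy, interdiction

## 1 INTRODUCTION

In the *two-stage minimum weight perfect matching problem with budgeted uncertainty* ($MWPM_B^{TS}$), we buy some edges of a graph at known prices. An adversary then raises the prices of at most $\Gamma$ edges, and we complete our purchase to a perfect matching (PM) at the new prices. We ask how the complexity of this problem depends on the graph.

**Related Work.** Budgeted uncertainty preserves polynomial solvability under the min-max criterion [2]. With two stages, it makes assignment [6, Ch. 9], selection [9] and representative selection [7] **NP**-hard. Two-stage problems have also been proved $\Sigma_3^{\mathbf P}$-complete [8, 10], but these results start from **NP**-hard nominal problems. Lhomme [14] proved $\Delta_2^{\mathbf P}$-completeness for a different robust model, again with hard nominal problems. Here $\Delta_2^{\mathbf P}=\mathbf P^{\mathbf{NP}}$.

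Raschke, Engelhardt and Büsing [17] placed the decision version of $MWPM_B^{TS}$ in $\Sigma_2^{\mathbf P}$. They left open whether it is $\Sigma_2^{\mathbf P}$-hard and whether its adversarial problem is tractable. The latter is a form of matching interdiction, which is **NP**-hard for assignments [1] and strongly so on planar bipartite graphs [16].

**Polynomial Time Solvable Special Cases.** Zenklusen [21] solved maximum matching interdiction in pseudo-polynomial time for bounded treewidth. Theorem 7 of [17] states, by analogy with a dynamic program for min-max regret, that $MWPM_B^{TS}$ is polynomial on series-parallel graphs. Theorem 5 below rules this out unless **P** = **NP**. One scenario must serve all ways of matching the terminals of a subgraph at once, so these cases cannot be optimised separately.

**Summary of Contributions.** We classify $MWPM_B^{TS}$ and its adversarial problem on all minor-closed classes for binary costs. For unary costs, we locate the boundary between membership in **NP** and $\Sigma_2^{\mathbf P}$-completeness. The results are stated in Section 2.1. Sections 2.2–2.4 prove hardness for six graph families and for planar graphs. Section 2.5 proves a structure theorem for graphs excluding three of the families, and Section 2.6 derives the corresponding upper bounds.

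## 2 COMPLEXITY ANALYSIS

### 2.1 Preliminaries

Graphs are simple. We write $[n]=\{1,\dots,n\}$ and $a(I)=\sum_{i\in I}a_i$.

**Definition 1.** An instance of $MWPM_B^{TS}$ consists of a graph $G$ that has a PM, first-stage costs $C_e$, nominal costs $c_e$, deviations $d_e\ge0$, and an integer budget $0\le\Gamma\le|E(G)|$. A *scenario* is an edge set $D$. In it, a matching $M$ costs $c(M)+d(D\cap M)$. Put

$$\operatorname{adv}(G,\gamma)=\max_{|D|\le\gamma}\ \min_{M\text{ PM of }G}\big(c(M)+d(D\cap M)\big).$$

The task is to minimise $\operatorname{val}(X)=C(X)+\operatorname{adv}(G-V(X),\Gamma)$ over all matchings $X$ that extend to a PM. The decision version $k\text{-}MWPM_B^{TS}$ asks whether the minimum is at most $k$. The *adversarial problem* is to compute $\operatorname{adv}(G,\Gamma)$.

The budget is always part of the input. Numbers are encoded in binary unless stated otherwise.

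**Definition 2.** For $n\ge3$ we define the following graphs.

- The *sun* $S_n$ is a cycle of length $2n$ with a path of length 3 added in parallel to every second edge.
- The *comb* $B_n$ is an $n$-vertex path with an apex joined to each of its vertices by a path of length 3.
- The *spider* $W_n$ consists of $n$ disjoint $n$-vertex paths, a centre adjacent to one end of each, and an apex adjacent to all other vertices.
- The *fan* $F_n$ is an $n$-vertex path with an apex adjacent to all its vertices.
- The *theta* $\Theta_n$ consists of two vertices joined by $n$ paths of length 3.
- The graph $O_n$ is the disjoint union of a cycle of length $n$ and $n$ edges.

In each family, every member is a minor of the next. Combs and spiders contain arbitrarily large fans as minors.

**Theorem 1.** *Let $\mathcal G$ be a minor-closed graph class, and consider $k\text{-}MWPM_B^{TS}$ on $\mathcal G$.*

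1. *If $\mathcal G$ contains all suns, all combs or all spiders, it is $\Sigma_2^{\mathbf P}$-complete.*
2. *Otherwise, if $\mathcal G$ contains all fans, it is $\Delta_2^{\mathbf P}$-complete.*
3. *Otherwise, if $\mathcal G$ contains all thetas or all $O_n$, it is **NP**-complete.*
4. *Otherwise, it is in **P**.*

**Theorem 2.** *On a minor-closed class, the adversarial problem is **NP**-hard if the class contains all fans or all suns. Otherwise it is solvable in polynomial time.*

**Theorem 3.** *With unary costs, $k\text{-}MWPM_B^{TS}$ on a minor-closed class is $\Sigma_2^{\mathbf P}$-complete if the class contains all planar graphs. Otherwise it is in **NP**.*

In reductions, unspecified first-stage costs are prohibitively large, and unspecified nominal costs and deviations are zero. We allow rational and negative costs. They can be removed by scaling and by adding one constant to all $C_e$ and $c_e$.

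### 2.2 Thetas and Cycles

The first reduction is in the spirit of those for selection problems [7, 9].

**Theorem 4.** *$k\text{-}MWPM_B^{TS}$ is **NP**-hard on minors of thetas and on minors of the graphs $O_n$.*

*Proof.* Take a Partition instance $a_1,\dots,a_m$ with sum $2A$ and $m\ge4$. We need a graph $G'$ and a number $\lambda\ge0$ with

$$\operatorname{adv}(G',0)=0,\qquad \operatorname{adv}(G',\gamma)\le\lambda\gamma\ \text{ for }\gamma<m,\qquad \operatorname{adv}(G',m)=\lambda m+2A.$$

One choice is $\Theta_m$ with $\lambda=0$, where one end edge of each path has deviation $2A$.

Another is a cycle of length $2(m-1)$ with $\lambda=2A(m-2)$. All edges of one PM get deviation $2A(m-1)$, and one edge of the other gets deviation $2A(m-1)^2$. Then $\operatorname{adv}(G',\gamma)=2A(m-1)(\gamma-1)$ for $\gamma\in[m]$, as required.

Add $m$ isolated edges with deviation $\lambda$. For each $j\in[m]$, add an isolated edge with deviation $\lambda+2a_j$ and first-stage cost $a_j$. The result is a minor of $\Theta_{3m}$ or $O_{2m}$, respectively.

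With $\Gamma=m$, it is optimal for the adversary to spend everything or nothing on $G'$. Hence

$$\operatorname{val}(X)=\lambda m+a(X)+\max\{2A,\,4A-2a(X)\}=\lambda m+3A+|a(X)-A|.$$

Take $k=\lambda m+3A$. □

### 2.3 Suns and Planar Graphs

Let $H$ be a graph on $[r]$, and let $2\le\kappa\le r$ and $q\le r$. Call $Q\subseteq[r]$ *blocking* if it meets every clique of size $\kappa$. Deciding whether a blocking set of size at most $q$ exists is $\Sigma_2^{\mathbf P}$-complete [19, 4].

Put $\varepsilon=1/(r+1)$. In each of our $\Sigma_2^{\mathbf P}$-hardness proofs, the affordable first-stage solutions correspond to the sets $Q\subseteq[r]$. For some known number $\Omega$, they satisfy

$$\operatorname{val}(Q)=\Omega+\varepsilon|Q|-\begin{cases}1&\text{if $Q$ is blocking,}\\0&\text{otherwise.}\end{cases}\tag{1}$$

The threshold $k=\Omega+\varepsilon q-1$ then completes the reduction.

We use the standard encoding of equations as Subset Sum. Take linear equations with non-negative integer coefficients in $p$ binary variables. For each variable $y$, add a variable $\bar y$ and the equation $y+\bar y=1$. Reading the equations as digits in a large base gives $2p$ positive integers and a target $T\ge p$. The subsets with sum $T$ are the supports of the solutions, and each has $p$ elements.

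Blocking all solutions of Subset Sum is known to be $\Sigma_2^{\mathbf P}$-complete [11]. We need a version with a guaranteed near-solution.

**Lemma 1.** *From $H$ and $\kappa$ one can compute in polynomial time positive integers $\alpha_1,\dots,\alpha_m,T,p$ with $m\ge r$ such that:*

1. *every $I$ with $\alpha(I)=T$ has size $p$, and the sets $I\cap[r]$ for these $I$ are exactly the $\kappa$-cliques;*
2. *some $I_0$ of size $p$ is disjoint from $[r]$ and has $\alpha(I_0)=T+1$.*

*Proof.* Encode the equations $\sum_{i\le r}y_i=\kappa$ and $y_i+y_j+s_{ij}=1$ for all non-edges $ij$. Multiply all numbers, including $T$, by $p+1$. Let $I_0$ consist of $p-1$ new items of size $p$ and one of size $T+1-p(p-1)$. Each new item is $-1$ modulo $p+1$, so no subset with sum $T$ contains one. □

**Theorem 5.** *On suns, $k\text{-}MWPM_B^{TS}$ is $\Sigma_2^{\mathbf P}$-hard and the adversarial problem is **NP**-hard.*

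Suns are series-parallel, outerplanar and bipartite, and have maximum degree three.

*Proof.* Take the numbers of Lemma 1. Let $S_m$ have the cycle $v_1\dots v_{2m}$ and the paths $v_{2j-1}u_ju'_jv_{2j}$. It has two kinds of PM:

- One PM consists of all edges $u_ju_j'$ and all edges $v_{2j}v_{2j+1}$, with indices modulo $2m$.
- The others contain, independently for each $j$, either $\{v_{2j-1}v_{2j},u_ju'_j\}$ or $\{v_{2j-1}u_j,u'_jv_{2j}\}$.

Put $L=\alpha([m])+2$ and $\Gamma=p$. Give $u_ju_j'$ deviation $L+\alpha_j$ and, if $j\le r$, first-stage cost $\varepsilon$. Give $v_{2j-1}u_j$ nominal cost $L-\alpha_j$. Finally, add $2T$ to the nominal costs of $v_1v_2$ and $v_1u_1$.

Suppose the edges $u_ju_j'$ with $j\in Q$ are bought, and those with $j\in I\subseteq[m]\setminus Q$ deviate. The cheapest completion costs

$$\min\{|I|L+\alpha(I),\ |I|L-\alpha(I)+2T\}=|I|L+T-|\alpha(I)-T|.$$

This equals $\Omega=pL+T$ if $\alpha(I)=T$, and is at most $\Omega-1$ otherwise. The set $I_0$ is always available and gives $\Omega-1$. Thus (1) holds. Taking $Q=\emptyset$ reduces Clique to the adversarial problem. □

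The next proof borrows two ideas from Pan and Schild [16]. Crossing signals are distinguished by their sizes, and degrees are reduced to three before passing to matchings.

**Theorem 6.** *$k\text{-}MWPM_B^{TS}$ is $\Sigma_2^{\mathbf P}$-hard on planar bipartite graphs, even with unary costs.*

*Proof.* Add an isolated vertex $n=r+1$ to $H$. Put $T=2\kappa r^2$, $\alpha_j=2r^2+j$ for $j\le r$, and $\alpha_n=T-1$. The $\alpha_j$ are distinct. A set $J\subseteq[r]$ has $\alpha(J)\ge T$ exactly if $|J|\ge\kappa$.

Take nodes $(i,j)$ for $0\le i\le j\le n$, and identify all $(i,i)$ into one node $o$. Consider these constraints on a potential $\pi$:

- (a) $\pi(i,j)-\pi(i,j-1)\in\{0,\alpha_j\}$ and $\pi(i-1,j)-\pi(i,j)\in\{0,\alpha_i\}$, whenever the nodes exist;
- (b) $\pi(i-1,j)-\pi(i,j-1)\le\alpha_i+\alpha_j-1$ for non-adjacent vertices $i<j$;
- (c) $\pi(o)-\pi(0,n)\le-T$;
- (d) $\pi(j-1,j)-\pi(o)\le0$ for $j\in Q$.

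The constraint graph is planar. Constraints (a) form half of a square grid whose identified nodes lie on the outer face. Constraints (b) add at most one diagonal per square, (c) runs through the outer face, and (d) adds parallel edges.

For $i\ne j$, the numbers $0,\alpha_i,\alpha_j,\alpha_i+\alpha_j$ are distinct. So (a) forces equal differences on opposite sides of each square. The two edges between $o$ and $(j-1,j)$ also agree. Hence the solutions of (a) are

$$\pi(i,j)=\pi(o)+\alpha(J\cap\{i+1,\dots,j\}),\qquad J\subseteq[n].$$

Constraints (b)–(d) say that $J$ is a clique of weight at least $T$ avoiding $Q$. The system is therefore feasible exactly if $Q$ is not blocking. The choice $J=\{n\}$ violates only (c), and only by 1.

Represent $\pi(v)-\pi(u)\le w$ by an arc $uv$ of cost $w$. A system of such inequalities is feasible exactly if there is no negative cycle. Represent $\pi(v)-\pi(u)\in\{0,\alpha\}$ by an arc $uv$ of cost $0$ and an arc $vu$ of cost $-\alpha$, both with deviation $\alpha$. Let $\Gamma$ be the number of these pairs. A scenario without a negative cycle contains exactly one arc of each pair, which selects one of the two values.

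Include arc (d) for every $j\le r$ and subdivide it. Replace each original node by a directed cycle of cost zero, with one node per incident arc in the planar order. Then split each node into an in-vertex and an out-vertex joined by an edge of cost zero, and forget directions. Since degrees were at most three, the resulting bipartite graph is planar. Its PMs correspond to families of disjoint directed cycles, with the same costs.

Give first-stage cost $-\varepsilon$ to the edge arising from each subdivision node. Buying it deletes the corresponding constraint (d). Let $Q$ index the constraints that are kept.

If $Q$ is not blocking, the adversary attains $0$, the cost of the empty family. Otherwise it attains at most $-1$, and the scenario for $J=\{n\}$ attains $-1$. Thus (1) holds with $\Omega=-\varepsilon r$. All numbers are polynomially bounded. □

### 2.4 Combs, Spiders and Fans

Take a rooted tree in which some nodes are *exits*. Subdivide each tree edge $f$ into a half $f^+$ nearer the root and a half $f^-$. Add an apex $z$ adjacent to all exits. The resulting graph has one PM for each exit $x$:

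$$M_x=\{zx\}\cup\{f^+: f\text{ is on the path from the root to }x\}\cup\{f^-:f\text{ is not}\}.$$

Our tree consists of $\nu$ *legs* $x_0,w_1,x_1,\dots,w_m,x_m$ that share only the root $x_0$. All its nodes are exits. The nodes $x_j$ are *checkpoints*, and $x_m$ is the *tip* of its leg. The root has an integer weight of at least $m+2$, and the other checkpoints have weight 1. Let $N$ be the total weight.

*Step* $j$ of leg $i$ consists of the edges $f=x_{j-1}w_j$ and $g=w_jx_j$. Let $t$ be the weight of the checkpoints at or below $x_j$, so that $t<N-t$. For *bonuses* $a^+_{ij},a^-_{ij}\ge0$, set

$$d_{f^+}=\frac Lt,\qquad d_{g^+}=\frac Lt+a^+_{ij},\qquad d_{f^-}=\frac L{N-t}+a^-_{ij},\qquad d_{g^-}=\frac L{N-t}.$$

Let $\ell_D(x)$ be the total deviation of $D\cap M_x$ without the bonuses. Let $D_0$ consist of all edges $g^+$ and $g^-$, and put $\Gamma=|D_0|$. The edge $zx$ has nominal cost $s(x)-\ell_{D_0}(x)$, where the *offset* $s(x)$ is zero unless specified.

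Choose $L=\omega\cdot N!$, where $\omega$ exceeds twice the sum of the absolute values of all cost terms not involving $L$. Then $\ell_D(x)-\ell_{D_0}(x)$ is a multiple of $\omega$. An optimal adversary therefore keeps it non-negative at every exit.

**Lemma 2.** *A scenario $D$ with $|D|\le\Gamma$ satisfies $\ell_D\ge\ell_{D_0}$ at all exits if and only if its edges in each step are $\{f^+,f^-\}$, $\{g^+,g^-\}$ or $\{f^+,g^-\}$.*

*Proof.* Each edge of a step contributes exactly $L$ to the weighted sum of $\ell_D$ over the checkpoints when it belongs to $D$. Since $|D|\le|D_0|$, the inequalities must be tight at all checkpoints.

Suppose $D$ contains $u$ plus edges and $v$ minus edges of a step. Comparing $x_{j-1}$ with $x_j$ gives

$$\frac{u-1}{t}=\frac{v-1}{N-t}.$$

As $u,v\in\{0,1,2\}$ and $t<N-t$, we get $u=v=1$.

Conversely, if $u=v=1$ in every step, then all checkpoints are tight. Put $\delta_j=L/t-L/(N-t)>0$. For the three listed pairs, $\ell_D(w_j)-\ell_{D_0}(w_j)$ equals $\delta_j$, $0$ and $L/t$, respectively. For the remaining pair $\{g^+,f^-\}$ it is negative. □

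Replacing $\{f^+,g^-\}$ by $\{f^+,f^-\}$ does not decrease the cost at any checkpoint. All upper bounds below use only checkpoint costs or the presence of a pair $\{g^+,g^-\}$. We may therefore ignore the third pair.

The adversary then chooses, for each leg $i$, the set $I_i\subseteq[m]$ of steps using $\{g^+,g^-\}$. The PMs for the root and for the tip $x$ of leg $i$ cost

$$s(x_0)+\sum_{i'}a^-_{i'}([m]\setminus I_{i'})\qquad\text{and}\qquad s(x)+a_i^+(I_i)+\sum_{i'\ne i}a^-_{i'}([m]\setminus I_{i'}).\tag{2}$$

Every exit with offset zero costs at least zero.

To involve the first stage, we attach an *option* to a node $x$. This is a new exit $x'$ joined to $x$ by a tree edge $e$, with $c_{e^+}=c_{e^-}=\varepsilon$ and $C_{e^-}=0$. The PMs $M_x$ and $M_{x'}$ contain the same edges of positive deviation. Buying $e^-$ removes the exit $x'$. If a set $Q$ of options is kept, every PM pays $\varepsilon|Q|$. We omit this term below.

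**Theorem 7.** *$k\text{-}MWPM_B^{TS}$ is $\Sigma_2^{\mathbf P}$-hard on minors of combs and on minors of spiders.*

*Proof.* We use the numbers of Lemma 1 and establish (1) with $\Omega=0$.

*Combs.* Take one leg with $a_{1j}^+=a_{1j}^-=\alpha_j$, $s(x_0)=T-\alpha([m])$ and $s(x_m)=-T$. By (2), the choice $I$ has value

$$-|\alpha(I)-T|.\tag{3}$$

For $j\le r$, attach an option to $w_j$ whose apex edge costs $\delta_j$ less than $zw_j$. If it is kept, its PM costs at least zero when $j\notin I$, and less than $-1$ when $j\in I$. So the adversary attains $0$ exactly if some $I$ with $\alpha(I)=T$ avoids $Q$. Otherwise it attains $-1$, using $I_0$. The graph is a minor of a comb.

*Spiders.* Take $\nu=r+2$ legs and the affine set functions

$$\lambda_i(I)=-|I\cap\{i\}|\ \ (i\le r),\qquad \lambda_{r+1}(I)=\alpha(I)-T,\qquad\lambda_{r+2}(I)=T-\alpha(I).$$

Put $\beta_j=2^j(\alpha([m])+T+2)$ and

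$$a^-_{ij}=\beta_j,\qquad a^+_{ij}=(\nu-1)\beta_j+\lambda_i(\{j\})-\lambda_i(\emptyset).$$

Give tip $i$ the offset $\lambda_i(\emptyset)-(\nu-1)\beta([m])$. By (2), its PM costs

$$\lambda_i(I_i)+\sum_{i'}\big(\beta(I_i)-\beta(I_{i'})\big).$$

For $i\le r$, attach to tip $i$ an option with this same cost, and then raise the offset of the tip itself by 1.

If the sets $I_i$ are not all equal, the tip minimising $\beta(I_i)$ costs less than $-1$. If they all equal $I$, the value is the minimum of $-|\alpha(I)-T|$ and the numbers $\lambda_i(I)$ for $i\in Q$. This is $0$ if $\alpha(I)=T$ and $I\cap Q=\emptyset$. Otherwise it is at most $-1$, with equality for $I_0$. The graph is a subgraph of a spider. □

**Theorem 8.** *On minors of fans, $k\text{-}MWPM_B^{TS}$ is $\Delta_2^{\mathbf P}$-hard and the adversarial problem is **NP**-hard.*

*Proof.* For a Subset Sum instance $(\alpha,T)$, put $\Delta=\min_I|\alpha(I)-T|$. The one-leg graph without options is a subgraph of a fan. By (3), its adversarial value is $-\Delta$. This proves the second claim.

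We next show that deciding $\Delta'\le\Delta$ for two instances $(\alpha,T)$ and $(\alpha',T')$ is $\Delta_2^{\mathbf P}$-hard. Krentel [12] proved $\Delta_2^{\mathbf P}$-completeness of computing the last bit of the lexicographically largest satisfying assignment. Equivalently, given a satisfiable formula $\varphi(y_0,\dots,y_{n-1})$, one asks whether the least value $\sum_j2^jy_j$ of a satisfying assignment is odd.

Write $\varphi$ and $\varphi\wedge y_0$ as systems of equations. A gate $w=\neg(u\wedge v)$ becomes $u+v+2w+s=3$ with a new variable $s$, and the output is set to 1. Encode both systems as Subset Sum, multiply by $2^{n+1}$, and add $2^j$ to the item of $y_j$.

A solution of the equations now has distance $\sum_j2^jy_j<2^n$ from the target. Every other subset has distance greater than $2^n$. Thus the least satisfying value is odd exactly if $\Delta'\le\Delta$. If the second instance has $m'$ items, the encoding also ensures $h:=2\alpha'([m'])-2T'\ge0$.

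Now take the one-leg construction for $(\alpha,T)$, with the following additions.

- Append to the leg a *tail* of $N-1$ tree edges. Its last node is an exit and a checkpoint of weight 1, counted in $N$ and in each $t$. Its inner nodes are not exits. Choose the root weight so that $N\ge m'$.
- Give each minus edge of the tail deviation $(L+h)/(N-1)$. Give one plus edge of the tail deviation $L+h$.
- Add $N$ isolated edges with deviation $L/N$.
- For $j\in[m']$, add an isolated edge with deviation $L/N+2\alpha'_j$ and first-stage cost $\alpha'_j$.

The graph is still a subgraph of a fan. Put $\Gamma=2m+N$, and count the terms involving $h$ and $\alpha'$ as bonuses.

The adversary can achieve $\ell_D\ge\ell_{D_0}+L$ at all exits, so an optimal adversary does. Each edge of positive deviation still contributes $L$ to the weighted sum. Hence all checkpoints are tight, and the proof of Lemma 2 applies to the steps.

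Comparing the two ends of the tail shows that $D$ contains all or none of its $N$ edges of positive deviation. In the first case, every exit gains the bonus $h$. In the second, $N$ isolated edges deviate, and the best bonus is $2\alpha'([m']\setminus X)$. Therefore

$$\begin{aligned}\operatorname{val}(X)&=L-\Delta+\alpha'(X)+\max\{h,\,2\alpha'([m']\setminus X)\}\\&=L+h+T'+|\alpha'(X)-T'|-\Delta.\end{aligned}$$

The optimum is at most $L+h+T'$ exactly if $\Delta'\le\Delta$. □

### 2.5 Graphs without Suns, Combs and Spiders

In this section, $\mathcal G$ is minor-closed and excludes $S_n$, $B_n$ and $W_n$ for a fixed $n$. *Bounded* means bounded in terms of $\mathcal G$. *Many* means more than any prescribed constant, provided the number we started from is large enough.

An edge is *allowed* if it lies in a PM. The *cores* of a graph are the components formed by its allowed edges. Its PMs are exactly the unions of PMs of its cores. Every core is an edge or is 2-connected [15]. A cycle is *conformal* if it alternates with respect to some PM. In a 2-connected core, every edge lies on a conformal cycle.

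Given a PM $M$, the *closure* $\operatorname{cl}(Z)$ of a subgraph $Z$ consists of its vertices and their partners in $M$. A *guard* of a vertex set $U$ is a vertex set meeting every edge that leaves $U$.

**Lemma 3.** *There is a constant $b$ such that, in every 2-connected graph in $\mathcal G$ with a PM $M$, the closure of every cycle $Z$ has a guard of size at most $b$.*

*Proof.* Otherwise, many disjoint edges $vu$ leave $\operatorname{cl}(Z)$, where $v\in\operatorname{cl}(Z)$. Each gives a path of length two that starts on $Z$ and otherwise avoids it. This path is $v,u,M(u)$ if $v\in Z$, and $M(v),v,u$ if not. Each such path meets at most two others. Keep many disjoint ones, with first vertices $z_i$.

Grow the other two vertices of each path into disjoint connected sets $J_i$ outside $Z$, with maximal union. By 2-connectivity, two disjoint edges leave $J_i$. We may assume that one ends in $z_i$. Indeed, if neither does, the first edge of our path is disjoint from one of them.

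We obtain a path of length at least 3 from $z_i$ through $J_i$ to a different vertex. By maximality, that vertex lies on $Z$ or in some other $J_j$. Let $y_i$ be the vertex itself in the first case, and $z_j$ in the second. Then $y_i\ne z_i$.

Suppose $n$ of the $y_i$ equal one vertex $y$. If $y=z_j$, contract $J_j$ into $y$. We obtain a $B_n$ minor with apex $y$ and path $Z-y$.

Otherwise, many pairs $\{z_i,y_i\}$ are disjoint. Extending the paths through $J_j$ where necessary gives many disjoint paths of length at least 3 that meet $Z$ exactly in their ends. Order $Z$ linearly and view the pairs as intervals. If $n$ intervals are disjoint, we obtain $S_n$. If not, $n+1$ intervals share a point. Contracting the initial segment of $Z$ up to that point gives $B_n$. Each case is a contradiction. □

We will twice use the following observation.

(∗) *Suppose $U$ has a guard of size $b$. In a family of disjoint paths, the members meeting $U$ leave at most $2b$ subpaths in total when $U$ is deleted.*

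Indeed, each remaining subpath has its own path edge into $U$, and each guard vertex lies on at most two path edges.

**Definition 3.** A *link* with ends $s,t$ is either the edge $st$ or a *diamond* with edges $su,sv,uv,ut,vt$. A *chain* in a core $K$ is a series composition of links such that:

- its inner vertices have no other edges in $K$;
- its vertex set is that of a subpath of a conformal cycle, running between the two ends of the chain.

A PM covers both ends of a link or neither by edges of that link, and consecutive links alternate between these cases. A chain therefore has two *modes*. No edge can be used in both modes.

**Lemma 4.** *Let $K\in\mathcal G$ be a 2-connected core with a PM $M$. There are a union $R$ of boundedly many closures of cycles and a partition of $E(K)$ into chains such that every conformal cycle contains boundedly many chain ends outside $R$. If $\mathcal G$ also excludes $F_n$, then $R=\emptyset$.*

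*Proof.* Partition $V(K)$ into as few paths as possible, each a subpath of a conformal cycle. Call these paths *strands*.

A conformal cycle $Z$ is its own closure for a suitable PM, so $V(Z)$ has a guard of size at most $b$. By (∗), the strands meeting $Z$ can be replaced by a spanning path of $Z$ and at most $2b$ subpaths. Hence **every conformal cycle meets at most $2b+1$ strands**.

Call a strand *rich* if it has a subpath, its *rim*, with at least $4n$ vertices adjacent to a disjoint path, its *hub*. The hub must be another strand or a subpath of the same strand. We trim the rim so that both its ends are adjacent to the hub. A rich strand gives an $F_n$ minor.

*Step 1: a family of rich strands is bounded if every cycle meets at most $3b+1$ of its members.*

Suppose it has many members. We can keep many whose hubs avoid all their rims and are either all equal or pairwise disjoint. Select one edge in each rim.

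Any element of a connected matroid can be deleted or contracted so that connectivity is preserved [20]. So the cycle matroid of $K$ has a connected minor consisting of the selected edges. A connected matroid with at least two elements, largest circuit size $c$ and largest cocircuit size $c^*$ has at most $cc^*/2$ elements [13]. Here $c\le3b+1$, so some bond of $K$ contains many selected edges. That is, $V(K)$ splits into two connected sets with many selected edges between them. Keep only their rims.

On each side, take a minimal tree containing the ends of these edges. Every path in either tree extends to a path between leaves, and then through the other side to a cycle. It therefore meets boundedly many rims.

Root both trees, and assign to each rim the two root paths to its selected edge. We can keep many rims such that none meets a path assigned to another. Stop each path just before it first meets its own rim. This gives disjoint connected sets $A$ and $B$ that avoid the rims. Each rim has a vertex adjacent to $A$ and a different vertex adjacent to $B$.

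Enlarge $A$ and $B$ maximally subject to these properties. Every hub then lies inside $A\cup B$ or avoids it. We treat hubs of the second kind as follows.

- If the hub is common to all rims, use it in place of $A$.
- Otherwise, consider the two disjoint end segments of the rim that end at its chosen neighbours of $A$ and $B$. One contains at most half of the rim vertices adjacent to the hub. Move that segment and the hub into the corresponding set.

Now every rim is adjacent to both $A$ and $B$, and has at least $2n$ vertices adjacent to one of them. For many rims this is the same set, say $A$. Each of these contains a subpath that starts at a neighbour of $B$ and has $n$ vertices adjacent to $A$. These subpaths give $W_n$ with apex $A$ and centre $B$, where one further rim supplies the edge between apex and centre. This is a contradiction.

*Step 2: the rich strands lie in boundedly many closures of cycles.*

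Take a smallest family $\mathcal P$ of disjoint paths, each lying on a cycle, such that every rich strand meets the closure of some member. For any cycle $Z$, the set $\operatorname{cl}(Z)$ meets at most $2b+1$ members. Otherwise (∗) lets us replace them by fewer paths, namely a spanning path of $Z$ and their parts outside $\operatorname{cl}(Z)$. This does not shrink the union of the closures.

By minimality, each $P\in\mathcal P$ has a private rich strand, which meets $\operatorname{cl}(P)$ and the closure of no other member. Suppose a cycle $Z$ meets this strand. Either the strand contains a guard vertex of $\operatorname{cl}(Z)$, or it lies in $\operatorname{cl}(Z)$. In the latter case, $\operatorname{cl}(Z)$ meets $\operatorname{cl}(P)$ and hence $P$. So $Z$ meets at most $3b+1$ private strands. By Step 1, $\mathcal P$ is bounded.

Take the closure of one cycle through each member of $\mathcal P$. The union meets every rich strand and has a bounded guard. It therefore contains all but boundedly many rich strands. Adding one closure for each exception gives $R$. If there are no rich strands, then $R=\emptyset$.

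*Step 3: the remaining strands split into boundedly many chains.*

Let $P=v_1\dots v_l$ be a strand that is not rich. Let $Z$ be a conformal cycle containing it, and let $S$ be a guard of $V(Z)$ of size at most $b$. All neighbours of $V(P)\setminus S$ lie in $V(Z)\cup S$, which meets at most $3b+1$ strands. As $P$ is not rich, boundedly many of its vertices have a neighbour outside $P$.

For the same reason, each edge of $P$ is spanned by fewer than $(4n)^2$ chords. Call the chords $v_iv_{i+2}$ *short* and all others *long*.

Consider the span of a long chord, or of three consecutive short chords $v_iv_{i+2}$, $v_{i+1}v_{i+3}$, $v_{i+2}v_{i+4}$. Within such a span, the ends are joined by two internally disjoint paths, one of length at least 3. So $n$ disjoint spans on $Z$ would give $S_n$. Since each vertex lies in boundedly many spans, there are boundedly many spans in total.

Mark the following vertices:

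- the ends of $P$ and its vertices with a neighbour outside $P$;
- the ends of long chords;
- all vertices in the span of three consecutive short chords.

Group the short chords into maximal runs of consecutive ones. Spans of different runs share no edge. If an inner vertex of the span of a run is marked, mark the whole span. Only boundedly many vertices of $P$ are marked.

Each remaining run has one or two chords. A single chord $v_iv_{i+2}$ would not be allowed, since $v_{i+1}$ would have degree two. So each remaining run forms a diamond, and the part between two consecutive marked vertices is a chain.

Finally, mark all vertices of rich strands. Every edge not yet in a chain has two marked ends and forms a chain by itself. All chain ends are marked. A conformal cycle meets boundedly many strands, and hence boundedly many marked vertices outside $R$. □

### 2.6 Algorithms

The adversarial value of a graph is obtained from those of its cores by distributing the budget with a dynamic program. We can therefore evaluate cores separately. Cores consisting of one edge are trivial.

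**Definition 4.** Let $K$ be a core and $E'\subseteq E(K)$. The *boundary* of $E'$ consists of the vertices incident with both $E'$ and $E(K)\setminus E'$. The *state* of a PM $M$ is the set of vertices covered by $M\cap E'$. The *table* of a scenario $D\subseteq E'$ assigns to each state the least cost of $M\cap E'$ over PMs $M$ in that state. A table is *maximal* for $\gamma$ if it is entrywise maximal among the tables with $|D|\le\gamma$.

If the boundary is bounded, there are boundedly many states, and they can be listed by a matching algorithm.

We use a dynamic program in the manner of [21]. A minor-closed class excluding a planar graph has bounded treewidth [18]. Given $E'$ with bounded boundary, we can thus split it recursively into single edges so that all parts have bounded boundary [3].

A table of a disjoint union is obtained from tables of its two parts by minimising sums over compatible states. This operation is monotone, so only maximal tables need to be kept for each budget. The running time is polynomial if all parts have polynomially many maximal tables.

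A *basic value* of $K$ is a number of the following form. Fix a chain, a mode and a budget $\gamma$. Take the maximum, over $|D|\le\gamma$, of the least cost of the chain in that mode. A chain is either an edge or is determined by its ends $s,t$ and a component of $K-\{s,t\}$. So there are polynomially many basic values.

**Lemma 5.** *Let $K$ and $R$ be as in Lemma 4. Suppose $E'$ has bounded boundary and is incident with boundedly many vertices of $R$. Then any two entries of a maximal table differ by a signed sum of boundedly many basic values. All maximal tables of $E'$ can be computed in polynomial time.*

*Proof.* Refine the chains of Lemma 4 by making each boundary vertex a chain end, splitting diamonds into single edges where necessary. This adds boundedly many ends. Every chain now lies inside or outside $E'$.

The two modes of a chain use disjoint edge sets. Within each of these sets, replace the edges of $D$ by a worst-case choice of at most the same size. No table entry decreases. Hence every maximal table comes from a scenario in which the least cost of each mode of each chain is a basic value.

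Let $M$ and $M'$ attain two entries of this table. Their symmetric difference consists of disjoint conformal cycles. A cycle avoiding the boundary lies inside or outside $E'$, and switching along it preserves both states. By optimality of $M$ and $M'$, switching also preserves their costs on $E'$. We may thus assume that every cycle meets the boundary.

There are then boundedly many cycles. By Lemma 4 and the assumption on $E'$, each contains boundedly many ends of chains in $E'$. So $M$ and $M'$ differ on boundedly many chains in $E'$. On each chain they are cheapest for their modes. This proves the first claim.

Two maximal tables for the same budget with the same differences are comparable, and hence equal. So there are polynomially many maximal tables. The same argument applies to every part of $E'$ in the dynamic program, which needs to know neither $R$ nor the chains. □

**Corollary 1.** *If a minor-closed class excludes a fan and a sun, then on this class the adversarial problem is solvable in polynomial time and $k\text{-}MWPM_B^{TS}$ is in **NP**.*

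*Proof.* The class also excludes a comb and a spider. Apply Lemma 5 to each core with $R=\emptyset$ and $E'=E(K)$. A first-stage solution is then a certificate. □

The next algorithm first tabulates polynomially many values with an **NP** oracle and then asks one more query, a pattern also used in [14]. The difficulty is to choose these values independently of the first-stage solution.

**Theorem 9.** *If a minor-closed class excludes a sun, a comb and a spider, then $k\text{-}MWPM_B^{TS}$ on this class is in $\Delta_2^{\mathbf P}$.*

*Proof.* Every core $K$ of a graph $G-V(X)$ lies in a core $G_0$ of $G$, and its PMs extend to PMs of $G_0$.

*Vertex sets.* Let $R$ be a union of boundedly many closures of cycles of $K$. By Lemma 3, it has a bounded guard $S$ in $G_0$. So $R\setminus S$ is a union of components of $G_0-S$. There are boundedly many of these, because each closure is spanned by a connected graph of maximum degree three.

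By enumerating $S$ and the components, we can therefore list in polynomial time a family $\mathcal U$ that contains all such sets $R$ and $R\setminus S$, for all $X$ at once.

*Basic values.* Consider a chain of $K$ with ends $s,t$ and at least one inner vertex. Let $Z$ be its conformal cycle from Definition 3, so that $V(Z)\in\mathcal U$. The graph $K_Z$ of allowed edges of $G[V(Z)]$ contains $Z$. It is contained in $K$, since its PMs extend to $G-V(X)$. Hence the inner vertices of the chain form a component of $K_Z-\{s,t\}$. This leaves polynomially many possibilities, independently of $X$.

Let $U$ be the vertex set covered by the chain in one mode. Every PM of $G[U]-st$ extends to $G-V(X)$, and so uses only chain edges. The basic values of this mode are thus $\operatorname{adv}(G[U]-st,\gamma)$. They can be computed by binary search with the oracle. Adding $0$ and all numbers $c_e$ and $c_e+d_e$, we obtain a polynomial-size set $\mathcal B$ containing all basic values for all $X$.

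*Oracle values.* Let $m_D(Y,A)$ be the least cost in scenario $D$ of a matching in $G$ that covers exactly $Y\cup A$ and whose edges all have an end in $Y$. Use the oracle to compute all finite values

$$\Phi(Y,\sigma,\gamma)=\max_{|D|\le\gamma}\ \min_{A\in\operatorname{dom}\sigma}\big(\sigma(A)+m_D(Y,A)\big).$$

Here $Y\in\mathcal U$ and $\gamma\le\Gamma$. The map $\sigma$ is defined on some subsets of a bounded vertex set disjoint from $Y$. Its values are signed sums of boundedly many elements of $\mathcal B$. There are polynomially many such arguments.

*The final query.* For any $Y\subseteq V(K)$, let $E'$ be the set of edges of $K$ with no end in $Y$. Index each state of $E'$ by the set $A\subseteq V(K)\setminus Y$ that it leaves uncovered. Any matching counted by $m_D(Y,A)$ completes that state, and so uses only edges of $K$. Therefore

$$\operatorname{adv}(K,\gamma)=\max_{\gamma'\le\gamma}\ \max_{\tau}\big(\min\tau+\Phi(Y,\ \tau-\min\tau,\ \gamma-\gamma')\big),\tag{4}$$

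where $\tau$ ranges over the maximal tables of $E'$ for $\gamma'$.

The final query guesses $X$ and a set $Y$ for each 2-connected core of $G-V(X)$. It computes $\operatorname{val}(X)$ through (4) and accepts if this is at most $k$. It rejects if the dynamic program exceeds the polynomial time bound of Lemma 5, or if a required value of $\Phi$ was not tabulated. Since (4) holds for every $Y$, acceptance is always correct.

Conversely, choose $Y=R\setminus S$, with $R$ from Lemma 4 and $S$ a bounded guard of $R$ in $G_0$. Then $S$ contains the boundary of $E'$, all vertices of $R$ incident with $E'$, and all sets $A$. By Lemma 5, the computation finishes in time and needs only tabulated values. □

**Theorem 10.** *If a minor-closed class excludes $\Theta_n$ and $O_n$ for some $n$, then $MWPM_B^{TS}$ is solvable in polynomial time on this class.*

*Proof.* Large fans and suns contain $O_n$ as a minor. By Corollary 1, we can evaluate all first-stage solutions with fewer than $n$ edges. For the others, enumerate $n$ of their edges, buy them, and delete their ends. The remaining graph has no cycle of length at least $n$.

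*Its cores have bounded size.* A 2-connected graph with bounded cycle lengths has bounded path lengths [5]. So a depth-first search tree of a large core has a vertex with many children. Their subtrees are components left after deleting the bounded set $S$ consisting of that vertex and its ancestors. As the core has a PM, at most $|S|$ of them are single vertices. Each other subtree has two disjoint edges to $S$. Some $n$ of them use the same pair in $S$, giving $\Theta_n$, a contradiction.

*Bounded cores can be handled directly.* Let the cores $K_1,\dots,K_l$ have at most $h$ edges each. We may assume that $l>2h$ and $\Gamma\le lh$. A first-stage solution chooses an extendable matching $X_i$ in each core. Put

$$f_i(\gamma)=C(X_i)+\operatorname{adv}(K_i-V(X_i),\gamma)\qquad(0\le\gamma\le h),$$

and $f_i(\gamma)=-\infty$ otherwise. The adversary maximises $\sum_if_i(\gamma_i)$ subject to $\sum_i\gamma_i=\Gamma$.

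A zero-sum sequence of integers in $[-h,h]$ can be ordered so that all partial sums lie in $(-h,h]$. It therefore splits into zero-sum subsequences of length at most $2h$. Consequently, an allocation $(\gamma_i)$ is optimal exactly if no reallocation among at most $2h$ cores improves it.

For each integer $\delta\in[-h,h]$, guess a list of $2h$ cores with the largest gains $f_i(\gamma_i+\delta)-f_i(\gamma_i)$, together with their pairs $(X_i,\gamma_i)$. There are polynomially many guesses. Discard a guess if the listed cores admit an improving reallocation. Restrict each unlisted core to pairs $(X_i,\gamma_i)$ whose gain for every $\delta$ is at most every gain on the list for $\delta$.

Under these restrictions the allocation is always optimal. Indeed, in an improving reallocation on at most $2h$ cores, each unlisted core could be replaced by an unused core from the relevant list.

So $\sum_if_i(\gamma_i)$ is the true objective value. Minimise it subject to $\sum_i\gamma_i=\Gamma$ by dynamic programming. An optimal first-stage solution, together with its worst allocation, is feasible for some guess. □

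*Proof of Theorems 1–3.* The problem is always in $\Sigma_2^{\mathbf P}$ [17, Thm. 3]. Case 1 of Theorem 1 follows from Theorems 5 and 7, and case 2 from Theorems 8 and 9. Case 3 follows from Theorem 4 and Corollary 1, and case 4 from Theorem 10.

Theorem 2 follows from Theorems 5 and 8 and Corollary 1.

The hardness in Theorem 3 is Theorem 6. If the class excludes a planar graph and costs are unary, each table in the dynamic program has boundedly many entries of polynomial magnitude. There are then polynomially many tables, so $\operatorname{val}(X)$ can be computed in polynomial time. □

## 3 CONCLUSION

On minor-closed classes with binary costs, two-stage budgeted perfect matching falls into four complexity classes, and each case occurs. Table 1 lists examples.

**Table 1: Consequences for specific graph classes, with binary costs.**

| graph class | $k\text{-}MWPM_B^{TS}$ | adversarial problem |
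|---|---|---|
| forests | **P** | polynomial |
| graphs whose blocks are edges or cycles | **NP**-complete | polynomial |
| treedepth at most $t$, for fixed $t\ge4$ | **NP**-complete | polynomial |
| pathwidth at most 2 | $\Delta_2^{\mathbf P}$-complete | **NP**-hard |
| outerplanar or series-parallel | $\Sigma_2^{\mathbf P}$-complete | **NP**-hard |
| planar bipartite | $\Sigma_2^{\mathbf P}$-complete, also with unary costs | **NP**-hard |

For the pathwidth row, note that fans have pathwidth 2, while $B_3$ and $W_3$ contain $\Theta_3$ as a minor. Both $\Theta_3$ and $S_3$ have three disjoint edges, any two of which lie on a cycle avoiding the ends of the third. In a path decomposition, the middle one of three bags containing these edges thus has at least four vertices.

We leave two questions open. For unary costs, we have not separated **P** from **NP**-completeness among the classes of bounded treewidth. We also do not settle the $\Sigma_2^{\mathbf P}$-hardness question of [17] for the min-max regret criterion.

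## REFERENCES

[1] C. Bazgan, S. Toubaline, and D. Vanderpooten. 2013. Critical edges for the assignment problem: complexity and exact resolution. *Oper. Res. Letters* 41.

[2] D. Bertsimas and M. Sim. 2003. Robust discrete optimization and network flows. *Math. Prog.* 98, 49–71.

[3] H. L. Bodlaender. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25, 1305–1317.

[4] S. Chaplick, G. Gutowski, and T. Krawczyk. 2025. A note on the complexity of defensive domination. arXiv:2504.14390.

[5] G. A. Dirac. 1952. Some theorems on abstract graphs. *Proc. London Math. Soc.* (3) 2, 69–81.

[6] M. Goerigk and M. Hartisch. 2024. *An Introduction to Robust Combinatorial Optimization.* Springer.

[7] M. Goerigk, D. Henke, and L. Wulf. 2026. The complexity landscape of two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465.

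[8] M. Goerigk, S. Lendl, and L. Wulf. 2022. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.

[9] M. Goerigk, S. Lendl, and L. Wulf. 2022. Recoverable robust representatives selection problems with discrete budgeted uncertainty. *European J. Oper. Res.* 303.

[10] C. Grüne and L. Wulf. 2023. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. arXiv:2311.10540.

[11] C. Grüne and L. Wulf. 2025. The complexity of blocking all solutions. arXiv:2502.05348.

[12] M. W. Krentel. 1988. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36, 490–509.

[13] M. Lemos and J. Oxley. 2001. A sharp bound on the size of a connected matroid. *Trans. Amer. Math. Soc.* 353, 4039–4056.

[14] A. Lhomme. 2026. $\Delta_2^{\mathrm P}$-completeness of some robust disjoint selection problems. arXiv:2612.22579.

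[15] L. Lovász and M. D. Plummer. 1986. *Matching Theory.* North-Holland.

[16] F. Pan and A. Schild. 2013. Interdiction problems on planar graphs. arXiv:1305.1407.

[17] M. Raschke, F. Engelhardt, and C. Büsing. 2026. Robust minimum weight perfect matchings. In *INOC '26*. doi:10.48786/inoc.2026.13.

[18] N. Robertson and P. D. Seymour. 1986. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* 41, 92–114.

[19] V. Rutenburg. 1994. Propositional truth maintenance systems: classification and complexity analysis. *Ann. Math. Artif. Intell.* 10, 207–231.

[20] W. T. Tutte. 1966. Connectivity in matroids. *Canad. J. Math.* 18, 1301–1324.

[21] R. Zenklusen. 2010. Matching interdiction. *Discret. Appl. Math.* 158, 1676–1690.
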